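# Sharp Feasibility Error Bounds and Existence Results for Set-Valued Vector Quasi Variational Inequalities with Symmetric Constraint Maps

Claude

*Autonomous unpublished manuscript*

## Abstract

Symmetry of the constraint map $K$ has been used to estimate the distance to a solution of a quasi variational inequality, once a solution is known to exist. We ask whether symmetry itself produces feasible points and solutions. Let $K$ be a symmetric, lower semicontinuous self-map of a closed convex subset of $\mathbb R^n$, with nonempty closed convex values. We prove that $K$ has a fixed point, with no compactness or growth condition. If $K$ is $\alpha$-Hölder with any constant $L$, where $0<\alpha\le1$, then a point $x$ with residual $r=\operatorname{dist}(x,K(x))$ lies within

$$(1+L+\dots+L^{n-1})\max\{r,\,r^{\alpha^{n-1}}\}$$

of the feasible set. The exponent $\alpha^{n-1}$ is optimal. For $\alpha=1$ and $L\ge300$, the constant cannot be lowered below $\frac12(L/38)^{n-1}$. When the operators are Clarke subdifferentials, every weak Pareto minimizer over the feasible set solves the set-valued vector quasi variational inequality. A solution therefore exists if, in addition, $K$ has closed graph and a convex combination of the potentials is coercive. Fixed point symmetry alone gives neither the error bound nor existence.

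## Keywords

Set-Valued Vector Quasi Variational Inequality, Symmetric Map, Error Bound, $\alpha$-Hölder Map, Involution, Borsuk–Ulam Theorem

## 1. Introduction

Let $D\subseteq\mathbb R^n$ be a nonempty closed convex set and let $K:D\rightrightarrows D$ have nonempty closed convex values. Let $F_i:\mathbb R^n\rightrightarrows\mathbb R^n$, $i=1,\dots,m$, have nonempty convex compact values. These assumptions are in force throughout. The *set-valued vector quasi variational inequality* (SVQVI) asks for $x^*\in K(x^*)$ and $\xi_i\in F_i(x^*)$ such that

$$\big(\langle \xi_1,y-x^*\rangle,\dots,\langle \xi_m,y-x^*\rangle\big)\notin-\operatorname{int}\mathbb R^m_+,\qquad\forall y\in K(x^*).$$

For constant $K$ this is the vector variational inequality treated by Li and Mastroeni [1], and for $m=1$ it is a quasi variational inequality (QVI). The *feasible set* and the *feasibility residual* are

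$$\mathcal K=\{x\in D\mid x\in K(x)\},\qquad r(x)=\operatorname{dist}(x,K(x)).$$

The map $K$ is *symmetric* if

$$y\in K(x)\ \Longrightarrow\ x\in K(y) \tag{1}$$

for all $x\in D$, and *fixed point symmetric* if (1) holds for $x\in\mathcal K$. The constraint map of a two-player game with a shared convex constraint $X$,

$$K(x_1,x_2)=\{(y_1,y_2)\mid (y_1,x_2)\in X,\ (x_1,y_2)\in X\},$$

is symmetric. So is any map defined by constraints $c_j(x,y)\le0$ with $c_j(x,y)=c_j(y,x)$. The single-valued symmetric maps are the involutions.

Aussel *et al.* [2] used fixed point symmetry, or alternatively a local Hölder property of $K$, to derive error bounds for QVIs. Gupta and Mehra [3] extended both approaches to the SVQVI. Their bounds start from a given solution $x^*$ and apply to points of $K(x^*)$, and their gap functions characterize solutions on $\mathcal K$. This leaves a prior question. *Does symmetry force $\mathcal K$ to be nonempty, and how far from $\mathcal K$ can a point with small residual be?* One may also ask whether symmetry yields the solution $x^*$.

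The closest quantitative results we know require small Lipschitz constants. If $K$ is $L$-Lipschitz with $L<1$, the iteration of Covitz and Nadler [4] gives $\operatorname{dist}(x,\mathcal K)\le r(x)/(1-L)$. For involutions with $L<2$, the midpoint iteration of Goebel and Złotkiewicz [5] gives the bound $r(x)/(2-L)$. In Hilbert space, the existence of fixed points of involutions was extended by Koter to $L<\sqrt{\pi^2-3}$; see [6] [7] for this line of work. Smith [8] proved that every continuous involution of $\mathbb R^n$ has a fixed point, but his theorem gives no estimate. Existence results for QVIs on unbounded sets usually rest on coercivity conditions that permit a reduction to a compact set; see [9] [10].

Put $c_n(L)=1+L+\dots+L^{n-1}$. For symmetric, lower semicontinuous $K$ we prove the following.

1) The set $\mathcal K$ is nonempty. If $K$ is $L$-Lipschitz, then $\operatorname{dist}(x,\mathcal K)\le c_n(L)r(x)$, whatever the size of $L$. Thus symmetry cuts off the geometric series $1/(1-L)$ after $n$ terms. For $\alpha$-Hölder maps and $r(x)\le1$, the residual is replaced by $r(x)^{\alpha^{n-1}}$.

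2) The exponent $\alpha^{n-1}$ is optimal. For $L\ge300$ the best constant in the Lipschitz bound lies between $\frac12(L/38)^{n-1}$ and $c_n(L)$, so it grows exponentially with the dimension.

3) Every direction from a feasible point $x^*$ into $K(x^*)$ is tangent to $\mathcal K$, with no Slater or rank condition. If $K$ also has closed graph, this yields solutions of the SVQVI for subdifferentials of coercive locally Lipschitz functions.

Our error bounds measure the distance to $\mathcal K$. This set equals the solution set when $K$ is single-valued, but not in general.

The topological step adapts the standard hemisphere-by-hemisphere construction of equivariant maps [11, Section 5.3]. The third result is related to Rosen's normalized equilibria [12], where the feasible set is convex, and to Palais's principle of symmetric criticality [13], which concerns smooth group actions.

Section 2 constructs feasible points. Section 3 proves the error bounds and their sharpness. Section 4 treats existence of solutions, including a result for operators without a potential. Section 5 shows that fixed point symmetry is insufficient, while a small violation of (1) preserves a Lipschitz error bound.

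## 2. Feasible Points

We write $B(x,\rho)$ and $\bar B(x,\rho)$ for open and closed Euclidean balls, $\mathbb B^k$ for the closed unit ball of $\mathbb R^k$, and $S^{k-1}$ for its boundary. We abbreviate lower semicontinuous to lsc, and call $K$ *continuous* if it is lsc and has closed graph. Two classical results are needed.

**Proposition 2.1.** (Michael [14]) Let $G$ be an lsc map from a metric space to $\mathbb R^n$ with nonempty closed convex values. Every continuous selection of $G$ on a closed subset extends to a continuous selection on the whole space.

**Proposition 2.2.** (Borsuk–Ulam [11]) Every continuous $\psi:S^n\to\mathbb R^n$ satisfies $\psi(u)=\psi(-u)$ for some $u$. Equivalently, no continuous odd map $S^{n-1}\to\mathbb R^n\setminus\{0\}$ is null-homotopic.

**Definition 2.1.** A continuous map $\varphi:S^k\to D$ is *admissible* if $\varphi(-u)\in K(\varphi(u))$ for every $u$.

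A *filling* of a continuous map $\varphi:S^{k-1}\to D$ is a pair of continuous maps $a,b:\mathbb B^k\to D$ with $a(u)=\varphi(u)$ and $b(u)=\varphi(-u)$ on $S^{k-1}$. Its *double* is the map $\psi:S^k\to D$ given by

$$\psi\big(v,\sqrt{1-\|v\|^2}\big)=a(v),\qquad \psi\big(-v,-\sqrt{1-\|v\|^2}\big)=b(v).$$

The two formulas agree on the equator, so $\psi$ is continuous. If $K$ is symmetric and $b(v)\in K(a(v))$ for all $v$, then $\psi$ is admissible. When $k=n$, Proposition 2.2 shows that every filling has a point $v$ with $a(v)=b(v)$.

**Lemma 2.1.** Let $K$ be lsc, $x\in D$ and $0<\rho<\rho'$. Assume that $\operatorname{dist}(x,K(z))<\rho'$ for all $z\in D\cap\bar B(x,\rho)$. Then every admissible $\varphi:S^{k-1}\to D\cap\bar B(x,\rho)$ has a filling with

$$b(v)\in K(a(v)),\qquad \|a(v)-x\|\le\rho,\qquad\|b(v)-x\|\le\rho'.$$

**Proof.** Set $a(tu)=x+t(\varphi(u)-x)$ for $t\in[0,1]$ and $u\in S^{k-1}$. The map

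$$G(v)=\operatorname{cl}\big(K(a(v))\cap B(x,\rho')\big)$$

has nonempty closed convex values. It is lsc, because this property survives intersection with a fixed open set and passage to the closure. Since $\rho<\rho'$, the map $u\mapsto\varphi(-u)$ is a selection of $G$ on $S^{k-1}$. Extend it to $b$ by Proposition 2.1. ∎

**Theorem 2.1.** Let $x\in D$ and $0<\rho_0<\dots<\rho_{n-1}$. Assume that

1) $K$ is symmetric and lsc;

2) $r(x)<\rho_0$;

3) $\operatorname{dist}(x,K(z))<\rho_k$ for all $z\in D\cap\bar B(x,\rho_{k-1})$ and $1\le k\le n-1$.

Then $\mathcal K\cap\bar B(x,\rho_{n-1})\ne\emptyset$. Assumption 1) alone implies $\mathcal K\neq\emptyset$.

**Proof.** The function $z\mapsto\operatorname{dist}(x,K(z))$ is upper semicontinuous, hence bounded on compact subsets of $D$. So radii satisfying 2) and 3) always exist, and we may add a radius $\rho_n>\rho_{n-1}$ satisfying 3) for $k=n$.

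Let $\varphi_0(1)=x$, and let $\varphi_0(-1)$ be the point of $K(x)$ nearest to $x$. By symmetry, $\varphi_0:S^0\to\bar B(x,\rho_0)$ is admissible. Applying Lemma 2.1 and taking doubles, we obtain admissible maps $\varphi_k:S^k\to\bar B(x,\rho_k)$ for $k\le n-1$.

One more application gives a filling $(a,b)$ on $\mathbb B^n$ with $b(v)\in K(a(v))$ and $\|a(v)-x\|\le\rho_{n-1}$. At a point where $a(v)=b(v)$, we have $a(v)\in\mathcal K$. ∎

## 3. Error Bounds for the Feasible Set

### 3.1. Upper Bounds

We use the Hölder property of [2] [3], imposed at the test point rather than at a solution.

**Definition 3.1.** The map $K$ is *locally $\alpha$-Hölder at $x\in D$*, with constants $L>0$ and $\delta\in(0,\infty]$, if

$$K(x)\cap B(x,\delta)\subseteq K(z)+\bar B(0,L\|z-x\|^\alpha),\qquad\forall z\in D\cap B(x,\delta).$$

It is *$\alpha$-Hölder* if this holds at every $x$ with $\delta=\infty$ and a common $L$. In the latter case, when $\alpha=1$, it is *$L$-Lipschitz*.

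An $\alpha$-Hölder map is continuous.

**Theorem 3.1.** Let $x\in D$ and $0<\alpha\le1$. Assume that

1) $K$ is symmetric and lsc;

2) $K$ is locally $\alpha$-Hölder at $x$ with constants $L$ and $\delta$.

Then

$$\operatorname{dist}(x,\mathcal K)\le c_n(L)\max\big\{r(x),\,r(x)^{\alpha^{n-1}}\big\}, \tag{2}$$

provided the right-hand side is less than $\delta$. In particular, a symmetric $L$-Lipschitz map satisfies $\operatorname{dist}(x,\mathcal K)\le c_n(L)r(x)$ on all of $D$.

**Proof.** For $\rho>r(x)$, put $\rho_k=c_{k+1}(L)\max\{\rho,\rho^{\alpha^k}\}$. These radii increase strictly. Take $\rho$ close enough to $r(x)$ that $\rho_{n-1}<\delta$.

The point of $K(x)$ nearest to $x$ lies in $B(x,\delta)$. Hence, for $1\le k\le n-1$ and $z\in D\cap\bar B(x,\rho_{k-1})$,

$$\operatorname{dist}(x,K(z))\le r(x)+L\rho_{k-1}^\alpha<\big(1+Lc_k(L)\big)\max\{\rho,\rho^{\alpha^k}\}=\rho_k.$$

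Here we used $c_k(L)\ge1$ and $\alpha^k\le\alpha\le1$. Apply Theorem 2.1 and let $\rho\downarrow r(x)$. ∎

The proof applies the modulus of continuity of $K$ a total of $n-1$ times. To show that none of these applications can be saved, we construct involutions whose displacement shrinks by a new factor in each dimension, while their Lipschitz constant stays bounded.

### 3.2. A Family of Involutions of the Sphere

Write the points of $S^k$ as $[\theta,u]=(u\sin\theta,\cos\theta)$, where $\theta\in[0,\pi]$ and $u\in S^{k-1}$. For $\lambda\ge1$, put $\beta=\pi/(\lambda+3)$ and

$$h_\lambda(\theta)=\begin{cases}\pi-\lambda\theta,&0\le\theta\le\beta,\\ 4\beta-\theta,&\beta\le\theta\le3\beta,\\ (\pi-\theta)/\lambda,&3\beta\le\theta\le\pi.\end{cases}$$

This is a continuous decreasing involution of $[0,\pi]$, and $h_1(\theta)=\pi-\theta$. On each of the three pieces,

$$|\partial_\theta h_\lambda|\le\lambda,\qquad|\lambda\,\partial_\lambda h_\lambda|\le\pi,\qquad\sin h_\lambda(\theta)\le2\lambda\sin\theta. \tag{3}$$

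For the last inequality, note that $h_\lambda$ is $\lambda$-Lipschitz and exchanges $0$ and $\pi$, so $\sin h_\lambda(\theta)\le\lambda\min\{\theta,\pi-\theta\}$.

Fix numbers $\lambda_1,\lambda_2,\ldots\ge50$ and put $\beta_k=\pi/(\lambda_k+3)$. For $0\le j\le k$, define $\sigma^j_k:[0,2]\times S^k\to S^k$ by $\sigma^j_j(s,u)=-u$ and, for $k>j$,

$$\sigma^j_k(s,[\theta,u])=\big[\theta_1,\ \sigma^j_{k-1}(s_1,u)\big], \tag{4}$$

where

$$\theta_1=h_\lambda(\theta),\quad\lambda=\lambda_k^{\min\{s,1\}},\quad s_1=\max\{0,\,2s-2-2\tau\},\quad\tau=\frac{|\theta-2\beta_k|}{\beta_k}.$$

If $s_1>0$, then $s>1$ and $\tau<1$, so both $\theta$ and $\theta_1=4\beta_k-\theta$ lie in $(\beta_k,3\beta_k)$.

**Lemma 3.1.** The maps (4) have the following properties.

1) Each $\sigma_k^j(s,\cdot)$ is an involution without fixed points, and $\sigma^j_k(0,p)=-p$.

2) Let $\Lambda\ge\max\{50,\lambda_{j+1},\dots,\lambda_k\}$. The map $\sigma_k^j$ is Lipschitz, and for any Lipschitz curve $(s(t),p(t))$ the image $q=\sigma^j_k(s,p)$ satisfies, almost everywhere,

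$$\|\dot q\|^2\le4\cdot3^{s}\Lambda^2\|\dot p\|^2+\tfrac18\Lambda^2\dot s^2. \tag{5}$$

3) There is $p_k\in S^k$ with $\|\sigma^0_k(2,p_k)-p_k\|\le2\prod_{i=1}^k(2\pi/\lambda_i)$.

4) For all $s$ and $p$, $\ \|\sigma^0_k(s,p)-\sigma_k^j(s,p)\|\le2\prod_{i=j+1}^k(10/\lambda_i)$.

**Proof.** We use induction on $k$. The initial cases are immediate.

1) Replacing $\theta$ by $\theta_1$ does not change $s_1$. Indeed, if $s>1$ and $\theta\in[\beta_k,3\beta_k]$, then $\tau$ is unchanged, and otherwise both values of $s_1$ are zero. So (4) is an involution. It exchanges the poles, and away from them it moves the coordinate $u$. For $s=0$ it sends $[\theta,u]$ to $[\pi-\theta,-u]$.

2) Away from the poles, (4) is a composition of locally Lipschitz maps. Near a pole, $s_1=0$, and in normal coordinates at the two poles (4) is multiplication by $-\lambda$ or $-1/\lambda$. Thus $\sigma^j_k$ is locally Lipschitz on a compact set, hence Lipschitz.

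We use the fact that two locally Lipschitz functions of $t$ have equal derivatives almost everywhere on the set where they agree. In particular, $\dot q=0$ at almost every time when $p$ is a pole. At other times, with $u_1=\sigma^j_{k-1}(s_1,u)$,

$$\|\dot p\|^2=\dot\theta^2+\sin^2\theta\,\|\dot u\|^2,\qquad\|\dot q\|^2=\dot\theta_1^2+\sin^2\theta_1\,\|\dot u_1\|^2.$$

Consider first the times with $s_1=0$. There $u_1=-u$, so $\|\dot u_1\|=\|\dot u\|$ almost everywhere. Since $\pi\ln\Lambda\le\Lambda/4$ for $\Lambda\ge50$, (3) gives

$$|\dot\theta_1|\le\Lambda|\dot\theta|+\tfrac14\Lambda|\dot s|,\qquad\sin\theta_1\le2\Lambda\sin\theta.$$

Hence $\|\dot q\|^2\le4\Lambda^2\|\dot p\|^2+\frac18\Lambda^2\dot s^2$, which implies (5).

Now consider the times with $s_1>0$. There

$$\dot\theta_1=-\dot\theta,\qquad\sin\theta_1\le3\beta_k,\qquad\dot s_1^2\le8\dot s^2+8\dot\theta^2/\beta_k^2.$$

Both $\theta$ and $\theta_1$ are less than $\pi/2$, so

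$$\frac{\sin\theta_1}{\sin\theta}\le\max\Big\{1,\frac{\theta_1}{\theta}\Big\}\le\frac{2+\tau}{2-\tau}\le3^\tau.$$

The last step follows from the convexity of $\ln\frac{2+\tau}{2-\tau}$ on $[0,1]$. As $s_1+2\tau=2s-2\le s$, we obtain $3^{s_1}\sin^2\theta_1\le3^s\sin^2\theta$. The induction hypothesis now yields

$$\begin{aligned}\|\dot q\|^2&\le\dot\theta^2+\sin^2\theta_1\Big(4\cdot3^{s_1}\Lambda^2\|\dot u\|^2+\tfrac18\Lambda^2\dot s_1^2\Big)\\&\le(1+9\Lambda^2)\dot\theta^2+4\cdot3^s\Lambda^2\sin^2\theta\,\|\dot u\|^2+9\beta_k^2\Lambda^2\dot s^2.\end{aligned}$$

Since $s>1$, we have $1+9\Lambda^2\le4\cdot3^s\Lambda^2$. Also $9\beta_k^2\le9(\pi/53)^2<\frac18$. This proves (5).

3) Take $p_0=1$ and $p_k=[2\beta_k,p_{k-1}]$. At $(2,p_k)$ we have $\theta_1=\theta$ and $s_1=2$. So the displacement of $p_k$ is that of $p_{k-1}$ multiplied by $\sin2\beta_k\le2\pi/\lambda_k$.

4) The distance in question equals $\sin\theta_1\,\|\sigma^0_{k-1}(s_1,u)-\sigma^j_{k-1}(s_1,u)\|$. It vanishes if $s_1=0$. Otherwise $\sin\theta_1\le3\beta_k\le10/\lambda_k$. ∎

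### 3.3. Sharpness

**Theorem 3.2.** Let $n\ge2$.

1) For every $L\ge300$ there is a single-valued symmetric $L$-Lipschitz map on $D=\mathbb R^n$ with $\mathcal K=\{0\}$, and a point $x\neq0$, such that

$$\operatorname{dist}(x,\mathcal K)\ge\tfrac12(L/38)^{n-1}\,r(x).$$

2) For every $\alpha\in(0,1)$ there is a single-valued symmetric $\alpha$-Hölder map on $D=\mathbb B^n$ with $\mathcal K=\{0\}$, a constant $c>0$, and nonzero points $x_\nu\to0$, such that

$$\operatorname{dist}(x_\nu,\mathcal K)\ge c\,r(x_\nu)^{\alpha^{n-1}}.$$

Thus the exponent in (2) cannot be increased, even locally and with a constant depending on the map.

**Proof.** 1) Take every $\lambda_i$ equal to $\Lambda=L/6$. Put $K(x)=\{Tx\}$, where

$$T(\rho p)=\rho\,\sigma^0_{n-1}(2,p),\qquad\rho\ge0,\ p\in S^{n-1}.$$

Then $T$ is a continuous involution whose only fixed point is $0$. Along a segment $x=\rho p$ avoiding the origin, (5) bounds the squared speed of $Tx$ by

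$$\dot\rho^2+36\Lambda^2\rho^2\|\dot p\|^2\le L^2\|\dot x\|^2.$$

So $T$ is $L$-Lipschitz. The point $p_{n-1}$ has distance $1$ from $\mathcal K$, and its residual is at most $2(12\pi/L)^{n-1}\le2(38/L)^{n-1}$. Since $T$ is positively homogeneous, this example also shows that the exponent is optimal for $\alpha=1$.

2) For small $\varepsilon>0$, put

$$\varepsilon_j=\varepsilon^{\alpha^j},\qquad R=\varepsilon_{n-1},\qquad\lambda_j=\varepsilon_j/\varepsilon_{j-1}=\varepsilon_{j-1}^{\alpha-1}.$$

We may assume $R\le\frac12$ and $\lambda_1\ge\dots\ge\lambda_{n-1}\ge50$. For $0\le j\le n-1$, define

$$T^j(\rho p)=\rho\,\sigma^j_{n-1}(s(\rho),p),\qquad s(\rho)=\max\{0,\,2-4|\rho-R|/R\},$$

and write $T_\varepsilon=T^0$. These involutions preserve the norm, fix only $0$, and equal $-I$ outside the shell $R/2<\|x\|<3R/2$.

Along a curve we have $\rho|\dot s|\le6|\dot\rho|$. Apply (5) with $\Lambda=\varepsilon_j^{\alpha-1}$ for $j\le n-2$. The squared speed of $T^jx$ is then at most

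$$\big(1+\tfrac92\Lambda^2\big)\dot\rho^2+36\Lambda^2\rho^2\|\dot p\|^2\le36\Lambda^2\|\dot x\|^2.$$

Also $T^{n-1}=-I$. Together with part 4) of Lemma 3.1 and $\prod_{i=j+1}^{n-1}\lambda_i=R/\varepsilon_j$, this gives, for all $j$,

$$\operatorname{Lip}(T^j)\le6\varepsilon_j^{\alpha-1},\qquad\sup_x\|T_\varepsilon x-T^jx\|\le3\cdot10^{n-1}\varepsilon_j. \tag{6}$$

Let $x,z\in\mathbb B^n$ and $t=\|x-z\|$. There are three cases.

- If $t\le\varepsilon_0$, then (6) with $j=0$ gives $\|T_\varepsilon x-T_\varepsilon z\|\le6t^\alpha$.
- If $\varepsilon_{j-1}\le t\le\varepsilon_j$ with $1\le j\le n-1$, then $\varepsilon_j=\varepsilon_{j-1}^\alpha\le t^\alpha$, so
$$\|T_\varepsilon x-T_\varepsilon z\|\le6\varepsilon_j^{\alpha-1}t+6\cdot10^{n-1}\varepsilon_j\le(6+6\cdot10^{n-1})t^\alpha.$$
- If $R\le t\le2$, then the bound $\|T_\varepsilon x+x\|\le3R$ gives $\|T_\varepsilon x-T_\varepsilon z\|\le t+6R\le14t^\alpha$.

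Hence $T_\varepsilon$ is $\alpha$-Hölder on $\mathbb B^n$ with constant $10^n$, independently of $\varepsilon$. By part 3) of Lemma 3.1, the point $x=Rp_{n-1}$ satisfies

$$\|x\|=\varepsilon^{\alpha^{n-1}},\qquad\|T_\varepsilon x-x\|\le2(2\pi)^{n-1}\varepsilon. \tag{7}$$

Choose a sequence of values of $\varepsilon$ tending to zero for which the shells are disjoint. Let $T$ equal $T_\varepsilon$ on the corresponding shell and $-I$ elsewhere. Then $T$ is an involution of $\mathbb B^n$ fixing only $0$. The map $T+I$ is the sum of the maps $T_\varepsilon+I$, and for any pair of points at most two summands are nonzero. So $T$ is $\alpha$-Hölder. Put $K(x)=\{Tx\}$ and take the points (7). ∎

**Remark 3.1.** In these examples the solution set of the SVQVI is $\{0\}$ for every choice of the $F_i$. The lower bounds therefore also hold for the distance to the solution, however strongly monotone the operators are. For $n=1$, the exponent in (2) is $1$, and $K(x)=\{-x\}$ shows that it is optimal.

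## 4. Existence of Solutions for SVQVI

### 4.1. Subdifferential Operators

The set $\mathcal K$ may be nonconvex, and $K(x^*)$ need not be contained in it. Nevertheless, symmetry gives an inclusion to first order.

**Theorem 4.1.** Let $K$ be symmetric and lsc, $x^*\in\mathcal K$, and $y\in K(x^*)\setminus\{x^*\}$. Then there are $z_\nu\in\mathcal K\setminus\{x^*\}$ with

$$z_\nu\to x^*,\qquad\frac{z_\nu-x^*}{\|z_\nu-x^*\|}\to\frac{y-x^*}{\|y-x^*\|}.$$

**Proof.** Translate so that $x^*=0$. Fix $0<\eta<\|y\|$ and let $Q=\bigcup_{t>0}tB(y,\eta)$. This is a convex cone that does not contain $0$. By Proposition 2.1, $K$ has a continuous selection $w$ with $w(0)=y$.

We claim that for each $k$ there are admissible maps $\varphi:S^k\to D$ of arbitrarily small supremum norm such that

$$\varphi(u)+\varphi(-u)\in Q,\qquad\forall u\in S^k. \tag{8}$$

For $k=0$, take $\varphi(1)=0$ and $\varphi(-1)=ty$ with small $t>0$.

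Suppose the claim holds for $k-1$. Fix $t\in(0,1)$ and put $\rho'=t\eta/4$. Since $0\in K(0)$, we can choose $0<\rho<\rho'$ such that

$$\operatorname{dist}(0,K(z))<\rho',\qquad\|z+w(z)-y\|<\eta/2,\qquad\forall z\in D\cap\bar B(0,\rho).$$

Take an admissible $\varphi:S^{k-1}\to\bar B(0,\rho)$ satisfying (8), and a filling $(a,b)$ from Lemma 2.1. After composing $a$ and $b$ with $v\mapsto2v/\max\{1,2\|v\|\}$, we have $a(v)+b(v)\in Q$ whenever $\|v\|\ge\frac12$. Define

$$\chi(v)=t\min\{1,\,2-2\|v\|\},\qquad\tilde b=(1-\chi)b+\chi\,w(a).$$

Then $(a,\tilde b)$ is a filling of $\varphi$, and $\tilde b\in K(a)$ by convexity. Moreover,

$$a+\tilde b=(1-\chi)(a+b)+\chi\,(a+w(a)).$$

For $\|v\|\ge\frac12$, this is a convex combination of points of $Q$. For $\|v\|\le\frac12$, we have $\chi=t$ and

$$\|t^{-1}(a+\tilde b)-y\|<2\rho'/t+\eta/2=\eta.$$

Thus the double of $(a,\tilde b)$ is admissible and satisfies (8). Its norm is at most $2t\|y\|$, and $t$ was arbitrary. This proves the claim.

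For $k=n$, Proposition 2.2 gives $z=\varphi(u)=\varphi(-u)$ for some $u$. Then $z\in\mathcal K$ and $2z\in Q$. So $\mathcal K\cap Q$ contains points arbitrarily close to $0$. Let $\eta\downarrow0$. ∎

A point $x^*\in\mathcal K$ is a *local weak Pareto minimizer* of $(f_1,\dots,f_m)$ on $\mathcal K$ if no $z\in\mathcal K$ near $x^*$ satisfies $f_i(z)<f_i(x^*)$ for all $i$.

**Theorem 4.2.** Assume that

1) $K$ is symmetric and lsc;

2) each $F_i$ is the Clarke subdifferential of a locally Lipschitz function $f_i:\mathbb R^n\to\mathbb R$.

Then every local weak Pareto minimizer of $(f_1,\dots,f_m)$ on $\mathcal K$ solves the SVQVI. If moreover $K$ has closed graph and some convex combination of the $f_i$ has bounded sublevel sets on $D$, then the SVQVI has a solution.

**Proof.** Let $x^*$ be such a minimizer, let $y\in K(x^*)\setminus\{x^*\}$, and take $z_\nu$ from Theorem 4.1. For some $i$ we have $f_i(z_\nu)\ge f_i(x^*)$ along a subsequence. Since $f_i$ is locally Lipschitz, its Clarke directional derivative satisfies $f_i^\circ(x^*;y-x^*)\ge0$. This derivative is the support function of $F_i(x^*)$ [15].

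As in the scalarization of [1] [3], let $F_0=\operatorname{conv}\bigcup_iF_i(x^*)$, a compact convex set. We have shown that

$$\inf_{y\in K(x^*)}\ \max_{\xi\in F_0}\ \langle\xi,y-x^*\rangle\ge0.$$

By the minimax theorem, a single $\xi\in F_0$ satisfies $\langle\xi,y-x^*\rangle\ge0$ for all $y\in K(x^*)$. Write $\xi$ as a convex combination of vectors $\xi_i\in F_i(x^*)$. The numbers $\langle\xi_i,y-x^*\rangle$ cannot all be negative, so $x^*$ is a solution.

Under the additional assumptions, $\mathcal K$ is closed, and it is nonempty by Theorem 2.1. The convex combination attains its minimum on $\mathcal K$, and any minimizer is a weak Pareto minimizer. ∎

**Remark 4.1.** On $\mathbb R^2$, consider

$$K(x)=\{(x_1,t)\mid|t+x_2-2x_1^2|\le1\}.$$

This map is symmetric and continuous, so Theorem 4.2 applies. Its values have empty interior, and $\mathcal K=\{x\mid |x_2-x_1^2|\le\frac12\}$ is unbounded and nonconvex. Truncation to a large ball about the origin is unavailable, because $K(\rho,0)$ misses $\bar B(0,\rho)$ for all large $\rho$.

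Clarke's exact penalization argument [15] combines Theorems 3.1 and 4.2 into a minimization problem over the fixed convex set $D$.

**Corollary 4.2.1.** Under assumption 2) of Theorem 4.2, let $K$ be symmetric and $L$-Lipschitz. Let $f$ be a convex combination of the $f_i$ that is $\ell$-Lipschitz on $D$. If $\kappa>\ell c_n(L)$, then every global minimizer of $f+\kappa r$ on $D$ solves the SVQVI.

**Proof.** Let $x$ be a minimizer and $\bar x$ a point of $\mathcal K$ nearest to it. By Theorem 3.1,

$$f(x)+\kappa r(x)\le f(\bar x)\le f(x)+\ell c_n(L)r(x).$$

Thus $r(x)=0$, and $x$ minimizes $f$ on $\mathcal K$. Apply Theorem 4.2. ∎

### 4.2. General Operators

**Theorem 4.3.** Let $D=\mathbb R^n$. Assume that

1) $K$ is symmetric and continuous, and maps bounded sets to bounded sets;

2) $\mathcal K$ is bounded;

3) $F_1$ is upper semicontinuous.

Then the SVQVI has a solution.

**Proof.** Given $\rho>0$, choose $\rho'\ge\rho$ with $K(\bar B(0,\rho))\subseteq\bar B(0,\rho')$. By symmetry, $K(z)$ misses $\bar B(0,\rho)$ whenever $\|z\|>\rho'$.

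We claim that for $0\le k\le n-1$ there are admissible maps of $S^k$ avoiding any prescribed ball. This is clear for $k=0$. For $1\le k\le n-1$, take an admissible map of $S^{k-1}$ avoiding $\bar B(0,\rho')$. The exterior of this ball is $(n-2)$-connected, so the map extends to a map $a$ from $\mathbb B^k$ into the exterior. Proposition 2.1 completes $a$ to a filling with $b\in K(a)$. The double avoids $\bar B(0,\rho)$, which proves the claim.

In particular, some admissible $\varphi:S^{n-1}\to\mathbb R^n$ avoids $\mathcal K$. Let $w$ be any continuous selection of $K$. The homotopy

$$\varphi(u)-\big[(1-t)\varphi(-u)+t\,w(\varphi(u))\big],\qquad0\le t\le1,$$

never vanishes, because the bracket belongs to $K(\varphi(u))$ and $\varphi(u)$ does not. At $t=0$ it is odd. If $w$ had no fixed point, the final map $(I-w)\circ\varphi$ would be null-homotopic in $\mathbb R^n\setminus\{0\}$, contrary to Proposition 2.2. So every continuous selection of $K$ has a fixed point.

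By Cellina's approximation theorem for upper semicontinuous convex-valued maps [16], there are continuous maps $G_\nu:\mathbb R^n\to\mathbb R^n$ whose graphs lie within $1/\nu$ of the graph of $F_1$. The projection of $z-G_\nu(z)$ onto $K(z)$ is a continuous selection of $K$. A fixed point $x_\nu$ of it lies in $\mathcal K$ and satisfies

$$\langle G_\nu(x_\nu),y-x_\nu\rangle\ge0,\qquad\forall y\in K(x_\nu).$$

The set $\mathcal K$ is compact, and $F_1$ is locally bounded with closed graph. Along a subsequence, $x_\nu\to x^*\in\mathcal K$ and $G_\nu(x_\nu)\to\xi_1\in F_1(x^*)$. Since $K$ is lsc, $\langle\xi_1,y-x^*\rangle\ge0$ for all $y\in K(x^*)$. Hence $x^*$ is a solution, with any choice of the remaining $\xi_i$. ∎

## 5. Weakening the Symmetry Assumption

Symmetry cannot be replaced by fixed point symmetry in Theorems 3.1 and 4.1–4.3, even if $\mathcal K$ is assumed nonempty.

**Example 5.1.** Let $\omega(s)=e^{-1/s^2}$ for $s\ne0$ and $\omega(0)=0$. On $\mathbb R^2$, define the Lipschitz map

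$$K(x)=\{(t,\ x_2+\omega(x_2)+tx_1)\mid|t|\le1\}.$$

A feasible point satisfies $\omega(x_2)+x_1^2=0$, so $\mathcal K=\{0\}$. We have $K(0)=[-1,1]\times\{0\}$, and $0\in K(y)$ for every $y\in K(0)$. Thus $K$ is fixed point symmetric.

However, $r(0,s)=\omega(s)$, while $(0,s)$ has distance $|s|$ from $\mathcal K$. So no error bound holds near $0$ with any positive exponent. Also, for $m=1$ and the strongly monotone gradient $F_1(x)=\{x-(1,0)\}$, the only feasible point is not a solution.

A Lipschitz error bound does survive when (1) holds approximately at all points. Condition 2) below is a set-valued form of the rotativity condition of Goebel and Koter [17].

**Theorem 5.1.** Put $\gamma=1/\big(8\,[c_n(L+1)]^2\big)$. Assume that

1) $K$ is $L$-Lipschitz;

2) $\operatorname{dist}(x,K(y))\le\gamma\|x-y\|$ whenever $x\in D$ and $y\in K(x)$.

Then $\mathcal K\ne\emptyset$, and $\operatorname{dist}(x,\mathcal K)\le4c_n(L)\,r(x)$ for all $x\in D$.

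**Proof.** Fix $x$ with $r(x)>0$, and put

$$c=c_n(L),\qquad\rho=2r(x),\qquad\rho_k=c_{k+1}(L)\rho,\qquad e_k=2\gamma c\rho\,c_{k+1}(L+1).$$

Then $e_k=2\gamma c\rho+(L+1)e_{k-1}$ and $e_{n-1}\le r(x)/2$. For $k\le n-1$ we construct continuous maps $\varphi_k:S^k\to D\cap\bar B(x,\rho_k)$ with

$$\operatorname{dist}\big(\varphi_k(-u),K(\varphi_k(u))\big)\le e_k,\qquad\forall u\in S^k. \tag{9}$$

By 2), the map $\varphi_0$ from the proof of Theorem 2.1 satisfies (9).

Given $\varphi_{k-1}$ with $1\le k\le n$, define $a$ as in Lemma 2.1 and set

$$G(v)=\{y\in D\mid\operatorname{dist}(y,K(a(v)))\le e_{k-1},\ \|y-x\|\le\rho_k\}.$$

The point of $K(a(v))$ nearest to $x$ satisfies both inequalities strictly, since $r(x)+L\rho_{k-1}<\rho_k$. By convexity, such strict points are dense in $G(v)$, and each of them remains in $G(v')$ for $v'$ near $v$. Hence $G$ is lsc. Proposition 2.1 gives a filling $(a,b)$ of $\varphi_{k-1}$ with $b(v)\in G(v)$.

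Suppose $k\le n-1$, and let $b'$ be the point of $K(a)$ nearest to $b$. Since $\|a-b\|\le2c\rho$ and $\gamma\le1$,

$$\operatorname{dist}(a,K(b))\le\gamma\|a-b'\|+L\|b-b'\|\le\gamma(2c\rho+e_{k-1})+Le_{k-1}\le e_k.$$

So the double of $(a,b)$ satisfies (9), and we take it as $\varphi_k$.

For $k=n$, Proposition 2.2 gives a point $x'=a(v)=b(v)$. It satisfies

$$\|x'-x\|\le2c\,r(x),\qquad r(x')\le r(x)/2.$$

Repeat this step, stopping if the residual vanishes. The resulting points converge, and their total displacement is at most $4c\,r(x)$. The limit belongs to $\mathcal K$, because $D$ is closed and $r$ is continuous. ∎
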